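\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,mathrsfs,enumitem}
\newcommand{\B}{\mathscr{B}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\R}{\mathfrak{R}}
\newcommand{\At}{\mathrm{At}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\rs}{{\upharpoonright}}

\begin{document}

\title{Infinite Sets of Premisses in Base-extension Semantics for Modal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Infinite Sets of Premisses in Modal Base-extension Semantics}
\institute{}
\maketitle

\begin{abstract}
Eckhardt and Pym's base-extension semantics for modal logic defines consequence from arbitrary sets of premisses, but their completeness theorem concerns single formulas. We determine what happens for infinite sets, after amending two conditions on modal relations to the form in which their proofs use them. Consequence from computably enumerable sets is $\Pi^1_1$-complete for $K$, $K4$, and $K45$, $\Pi^1_3$-complete for $KT$ and $S4$, $\Pi^2_1$-complete for $K5$, and $\Pi^0_2$-complete for $S5$. Here each name stands for the corresponding frame conditions on the relation between bases. The Hilbert systems for $K$, $KT$, $K4$, and $S4$ are strongly complete if infinitely many atoms are kept out of the premisses, and no finite reserve suffices. For $K$ and $K4$, two infinitary rules make a reserve unnecessary. For $KT$, $S4$, and $K5$, consequence depends on set theory: one computable set entails $\bot$ in $S4$ iff every real is constructible, and another entails $\bot$ in $K5$ iff the continuum hypothesis fails. If the condition on extensions of bases is instead kept as printed, consequence is $\Pi^2_1$-complete for each of $K$, $KT$, $K4$, and $S4$.
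\end{abstract}

\section{Introduction}

Proof-theoretic semantics explains the logical constants by their role in inference, in keeping with the inferentialist view of meaning \cite{Brandom}. One of its forms, base-extension semantics (B-eS), starts from sets of rules for atoms, called bases, and defines by induction which formulas a base supports. Sandqvist obtained classical and intuitionistic propositional logic in this way \cite{Sandqvist2009,Sandqvist2015}, and Makinson related the classical case to valuations \cite{Makinson}.

Eckhardt and Pym \cite{EP} added $\square$ by placing an accessibility relation on the bases. They recover the theorems of $K$, $KT$, $K4$, and $S4$ from the usual frame conditions, and they observe that the euclidean condition does not validate the axiom $5$. Later work changes the conditions on the relation in order to treat $S5$ and public announcements \cite{EPS5,EPPAL}, or uses labelled atoms to treat intuitionistic modal logics \cite{BuzokuPym}.

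The clause for $\Gamma\Vdash\phi$ in \cite{EP} makes sense for any set $\Gamma$. However, the countermodel construction there gives each Kripke world a private atom that does not occur in the formula being refuted, and an infinite $\Gamma$ may leave no atoms for this purpose. We ask what the consequence relation is then. We know of no earlier treatment of this question.

We answer it for every combination of the three frame conditions considered in \cite{EP}. The seven resulting classes of relations give four different degrees of undecidability (Theorem~\ref{thm:main}). In Kripke semantics, all seven local consequence relations are compact and axiomatizable. In B-eS, adding reflexivity to $K$ raises the complexity from $\Pi^1_1$ to $\Pi^1_3$ and makes particular inferences independent of ZFC.

Two features of the semantics are responsible. First, its worlds are the maximally-consistent bases, so two worlds that agree on the atoms are equal. Second, the frame conditions are imposed on all bases, and a base stands for a whole set of worlds that is closed under intersections and limits. Reflexivity then says that every such set has a member that sees all of it. Sets of worlds play a related role in possibility semantics \cite{Holliday}. High complexity in propositional modal logic is also known from Thomason's work \cite{Thomason}, where it comes from quantifying over all valuations on a frame. Here the valuation is fixed.

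Section~\ref{sec:bes} gives the semantics and the main theorem. Section~\ref{sec:worlds} translates bases into sets of worlds and proves the upper bounds. Section~\ref{sec:complete} contains the two strong completeness theorems and the $\Pi^1_1$ lower bound. Sections~\ref{sec:refl} and \ref{sec:eucl} treat reflexive and euclidean relations, and Section~\ref{sec:indep} derives the independence results. The Appendix deals with the other reading of the definition of a modal relation. We work in ZFC.

\section{Base-extension Semantics for Modal Logic}
\label{sec:bes}

Fix a countably infinite, effectively enumerated set $\At$ of atoms. Formulas are built from atoms and $\bot$ using $\to$ and $\square$. We write $\neg\phi$ for $\phi\to\bot$ and $\lozenge\phi$ for $\neg\square\neg\phi$, and define the other connectives classically.

\begin{definition}
A \emph{rule} has the form $L\Rightarrow p$, where $L\subseteq\At$ is finite and $p\in\At$. A \emph{base} is a set of rules. We write $\overline{\B}$ for the least set of atoms closed under the rules of $\B$. A base $\B$ is \emph{consistent} if $\overline{\B}\neq\At$, and \emph{maximally-consistent} if, in addition, it has no consistent proper extension.
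\end{definition}

\begin{definition}
\label{def:modal}
A relation $\R$ on bases is a \emph{modal relation} if:
\begin{enumerate}[label=(\alph*)]
\item every inconsistent base has an $\R$-successor, and all its successors are inconsistent;
\item all successors of a consistent base are consistent;
\item if $\B$ is consistent and $\R\B\C$, then $\R\M\C$ for some maximally-consistent $\M\supseteq\B$;
\item if $\B$ is consistent, $\R\B\C$, and $\D\subseteq\B$, then $\R\D\C$.
\end{enumerate}
It is a \emph{$\gamma$-modal relation} if it satisfies the frame conditions of $\gamma$.
\end{definition}

The combinations of reflexivity, transitivity, and the euclidean condition give the seven cases $\gamma=K,KT,K4,S4,K5,K45,S5$. Throughout, $S5$ refers to Definition~\ref{def:modal} and not to the revised relations of \cite{EPS5}.

\begin{definition}
\label{def:support}
Support at a base, given $\R$, is defined as follows:
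\[
\begin{array}{l@{\quad}c@{\quad}l}
\Vdash_{\B,\R}p & \mbox{iff} & p\in\overline{\B}\\
\Vdash_{\B,\R}\bot & \mbox{iff} & \overline{\B}=\At\\
\Vdash_{\B,\R}\phi\to\psi & \mbox{iff} & \phi\Vdash_{\B,\R}\psi\\
\Vdash_{\B,\R}\square\phi & \mbox{iff} & \Vdash_{\D,\R}\phi \mbox{ whenever } \C\supseteq\B \mbox{ and } \R\C\D\\
\Gamma\Vdash_{\B,\R}\phi & \mbox{iff} & \mbox{every $\C\supseteq\B$ that supports all of $\Gamma$ supports $\phi$.}
\end{array}
\]
We write $\Gamma\Vdash^\gamma\phi$ if $\Gamma\Vdash_{\B,\R}\phi$ for all $\B$ and all $\gamma$-modal relations $\R$. A set $\Gamma$ is \emph{$\gamma$-satisfiable} if $\Gamma\nVdash^\gamma\bot$.
\end{definition}

Definition~\ref{def:modal} amends the printed Definition~11 of \cite{EP} in two places. First, (d) is printed without the assumption that $\B$ is consistent. It then contradicts (a) and (b), by taking $\D=\emptyset$. The constructions in \cite{EP} apply it only to consistent bases.

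Second, the printed form of (c) asks for just one step:
\begin{enumerate}[label=(c$_0$)]
\item if $\B$ is consistent but not maximally-consistent and $\R\B\C$, then $\R\D\C$ for some $\D\supsetneq\B$.
\end{enumerate}
Appendix A of \cite{EP} iterates this step to reach a maximally-consistent base, which is our (c). The iteration can fail at a limit. Relate all inconsistent bases to each other, relate each finite base to $\emptyset$, and relate nothing else. Then (a), (b), (c$_0$), and (d) hold, and $\square\bot$ is supported by exactly the infinite bases. Every consistent base has an infinite consistent extension, so $\emptyset$ supports $\neg\neg\square\bot$ but not $\square\bot$. Thus (c$_0$) does not give a classical logic, and we adopt (c). We return to (c$_0$) in the Appendix.

The \emph{consequence problem} for $\gamma$ is to decide, given $\phi$ and an index of a computably enumerable (c.e.) set $\Gamma$, whether $\Gamma\Vdash^\gamma\phi$. Hardness refers to many-one reductions. A \emph{real} is a subset of $\omega$, identified with its characteristic sequence. A set of numbers is $\Sigma^2_1$ if it is defined by $\exists A\,\psi$, where $A$ ranges over sets of reals and $\psi$ is a formula of second-order arithmetic with a predicate for $A$. Complements of such sets are $\Pi^2_1$. For the analytical hierarchy, see \cite{Moschovakis}.

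\begin{theorem}
\label{thm:main}
For modal relations as in Definition~\ref{def:modal}, the consequence problem is
\begin{enumerate}
\item $\Pi^1_1$-complete for $K$, $K4$, and $K45$;
\item $\Pi^1_3$-complete for $KT$ and $S4$;
\item $\Pi^2_1$-complete for $K5$;
\item $\Pi^0_2$-complete for $S5$.
\end{enumerate}
The lower bounds hold with $\phi=\bot$.
\end{theorem}

\section{Bases and Worlds}
\label{sec:worlds}

A \emph{world} is a proper subset of $\At$, and $W$ is the set of worlds, with the topology inherited from the Cantor space $2^{\At}$. Let $\Mod(\B)$ be the set of worlds closed under $\B$, and let $\M_w$ be the set of all rules under which $w$ is closed. A \emph{Horn class} is a non-empty set of the form $\Mod(\B)$. The next lemma combines Makinson's description of maximally-consistent bases \cite{Makinson} with the familiar characterization of Horn theories \cite{Horn}.

\begin{lemma}
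\label{lem:horn}
\begin{enumerate}
\item $\overline{\B}=\bigcap\Mod(\B)$, where the empty intersection is $\At$. So $\B$ is consistent iff $\Mod(\B)\neq\emptyset$.
\item $\Mod(\M_w)=\{w\}$, and $\B\subseteq\M_w$ iff $w\in\Mod(\B)$. The maximally-consistent bases are exactly the $\M_w$.
\item Horn classes are closed under non-empty intersections. Conversely, if $X\subseteq W$ is non-empty, compact, and closed under binary intersections, then $X=\Mod(\bigcap_{w\in X}\M_w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Intersections of sets closed under $\B$ are closed under $\B$, which gives 1 and the first part of 3. The base $\M_w$ contains $\Rightarrow p$ for $p\in w$, and $q\Rightarrow r$ for all $q\notin w$ and all $r$. So $\Mod(\M_w)=\{w\}$, and the rest of 2 follows.

Now let $v$ be a world closed under $\bigcap_{w\in X}\M_w$. Take a finite $L\subseteq v$ and a finite non-empty $N$ disjoint from $v$. For $q\in N$, the rule $L\Rightarrow q$ fails in $v$, so it fails in some $w_q\in X$. The intersection of the $w_q$ lies in $X$ and agrees with $v$ on $L\cup N$. As $X$ is closed, $v\in X$. \qed
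\end{proof}

A \emph{concrete model} is a pair $(U,S)$ with $U\subseteq W$ and $S\subseteq U\times U$. It is read as a Kripke model in which $p$ is true at $w$ iff $p\in w$. We say that $w$ \emph{sees} $v$ if $Swv$. A modal relation $\R$ determines the concrete model $(W,S_\R)$, where
\[
S_\R wv\quad\mbox{iff}\quad v\in\Mod(\C)\mbox{ for some $\C$ with }\R\M_w\C.
\]

\begin{lemma}
\label{lem:truth}
$\Vdash_{\B,\R}\phi$ iff $\phi$ is true in $(W,S_\R)$ at every $w\in\Mod(\B)$. Hence $\Gamma\nVdash^\gamma\phi$ iff $\Gamma\cup\{\neg\phi\}$ is true at a world of $(W,S_\R)$ for some $\gamma$-modal $\R$.
\end{lemma}

\begin{proof}
We use induction on $\phi$. Atoms and $\bot$ are covered by Lemma~\ref{lem:horn}. If $\B$ supports $\psi\to\chi$ and $\psi$ is true at $w\in\Mod(\B)$, then the extension $\M_w$ supports $\psi$, and hence $\chi$. So $\chi$ is true at $w$. The converse holds because $\Mod(\C)\subseteq\Mod(\B)$ for $\C\supseteq\B$.

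If $\B$ supports $\square\psi$ and $w\in\Mod(\B)$, then every successor of $\M_w$ supports $\psi$. So $\square\psi$ is true at $w$. Conversely, let $\square\psi$ be true throughout $\Mod(\B)$, and let $\C\supseteq\B$ and $\R\C\D$. If $\C$ is inconsistent, then $\Mod(\D)$ is empty by (a). Otherwise, (c) gives $w\in\Mod(\C)$ with $\R\M_w\D$, and $w$ sees all of $\Mod(\D)$. In both cases $\D$ supports $\psi$. \qed
\end{proof}

To construct modal relations, let $\rho$ assign a set of consistent bases to each world. Put $\R_\rho\B\C$ if both bases are inconsistent, or if $\C\in\rho(w)$ for some $w\in\Mod(\B)$. By Lemma~\ref{lem:horn}, $\R_\rho$ is a modal relation, and the successors of $\M_w$ are the members of $\rho(w)$. Frame conditions for $\R_\rho$ need only be checked on consistent bases.

\begin{lemma}
\label{lem:eucl}
Let $\R$ be a euclidean modal relation, and let $\C$ and $\D$ be consistent bases in its range. Then $\R\C\D$, and $\R\M_u\D$ for some $u\in\Mod(\C)$.
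\end{lemma}

\begin{proof}
By (a) and (d), $\R\emptyset\C$ and $\R\emptyset\D$. So $\R\C\D$, and (c) applies. \qed
\end{proof}

We can now say what the frame conditions on bases mean for worlds.

\begin{definition}
Let $(U,S)$ be a concrete model. A \emph{source} of $X\subseteq U$ is a member of $X$ that sees every member of $X$. The model is \emph{sourced} if every Horn class contained in $U$ has a source. It is \emph{linked} if $S=L\times V$, where for each $v\in V$ there is $u\in L\cap V$ with $u\cap v\in V$. The model is \emph{admissible} for $K$ in all cases, for $K4$ if it is transitive, for $KT$ if it is sourced, for $S4$ if it is transitive and sourced, and for $K45$ if it is linked.
\end{definition}

Singletons are Horn classes, so sourced models are reflexive.

\begin{proposition}
\label{prop:models}
For $\gamma=K,K4,KT,S4,K45$, we have $\Gamma\nVdash^\gamma\phi$ iff $\Gamma\cup\{\neg\phi\}$ is true at a world of a concrete model admissible for $\gamma$. The model can be taken to be countable.
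\end{proposition}

\begin{proof}
We first show that $(W,S_\R)$ is admissible when $\R$ is $\gamma$-modal. Suppose $\R$ is transitive, $\R\M_w\C$, $v\in\Mod(\C)$, and $\R\M_v\D$. Then $\R\C\D$ by (d), so $\R\M_w\D$. Hence $S_\R$ is transitive. If $\R$ is reflexive and $\B$ is consistent, then (c) gives $w\in\Mod(\B)$ with $\R\M_w\B$, and $w$ is a source of $\Mod(\B)$.

Suppose $\R$ is transitive and euclidean. Let $L$ be the set of $w$ such that $\M_w$ has a successor, and let $V$ be the union of the $\Mod(\C)$ for $\C$ in the range of $\R$. By Lemma~\ref{lem:eucl} and transitivity, $S_\R=L\times V$. By the same lemma, each non-empty such $\Mod(\C)$ contains some $u\in L$. It contains $u\cap v$ for each of its members $v$, so the model is linked.

To obtain a countable model, start from the given world and close under choosing a refuting successor for each false formula $\square\psi$. For $K45$, close also under $v\mapsto u$ and $v\mapsto u\cap v$, with $u$ chosen as in the definition. The induced submodel preserves truth and admissibility.

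Conversely, let $(U,S)$ be admissible for $\gamma\neq K45$. Extend $S$ to $W$ by letting every world outside $U$ see every world. This preserves transitivity and truth at the worlds of $U$. It also preserves being sourced, since a Horn class not contained in $U$ has a source outside $U$. Let $\rho(w)$ consist of the consistent $\C$ such that $w$ sees all of $\Mod(\C)$. As singletons are Horn classes, $S_{\R_\rho}=S$. If the model is sourced, then $\R_\rho$ is reflexive. If $S$ is transitive, then $\C\in\rho(w)$, $v\in\Mod(\C)$, and $\D\in\rho(v)$ imply $\D\in\rho(w)$, so $\R_\rho$ is transitive.

For a linked model, let $\mathcal X$ consist of the bases $\C$ such that $\Mod(\C)$ is contained in $V$ and meets $L$. Put $\rho(w)=\mathcal X$ for $w\in L$, and $\rho(w)=\emptyset$ otherwise. A consistent $\B$ is related to $\C$ iff $\Mod(\B)$ meets $L$ and $\C\in\mathcal X$. This is transitive and euclidean. Since each $\{u,v,u\cap v\}$ is a Horn class, $S_{\R_\rho}=L\times V$. Lemma~\ref{lem:truth} completes the proof. \qed
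\end{proof}

\begin{corollary}
\label{cor:upper}
The upper bounds in Theorem~\ref{thm:main}(1)--(3) hold.
\end{corollary}

\begin{proof}
A countable concrete model, together with the truth values of all formulas in it, is coded by a real. Being such a code, satisfying $\Gamma\cup\{\neg\phi\}$, being transitive, and being linked are arithmetical conditions. So non-consequence is $\Sigma^1_1$ for $K$, $K4$, and $K45$.

Being sourced says that, for every base $\B$, either $\B$ is inconsistent, or some world outside $U$ is closed under $\B$, or $\Mod(\B)\cap U$ has a source. This is $\Pi^1_2$, so non-consequence is $\Sigma^1_3$ for $KT$ and $S4$.

Finally, bases are reals, so a relation $\R$ and its support relation are sets of reals. Definitions~\ref{def:modal} and \ref{def:support} and the frame conditions quantify only over reals. So non-consequence is $\Sigma^2_1$ for every $\gamma$. \qed
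\end{proof}

\section{Soundness and Completeness}
\label{sec:complete}

Write $\Gamma\vdash^\gamma\phi$ if $\bigwedge\Gamma_0\to\phi$ is a theorem of the Hilbert system for $\gamma$ for some finite $\Gamma_0\subseteq\Gamma$. For $K$, $KT$, $K4$, and $S4$, this is local consequence over the corresponding Kripke models, and countable models suffice \cite{BRV}. We first determine how far the private atoms of \cite{EP} can take us.

\begin{theorem}
\label{thm:fresh}
Let $\gamma=K,KT,K4$, or $S4$. If infinitely many atoms are absent from $\Gamma$, then $\Gamma\Vdash^\gamma\phi$ iff $\Gamma\vdash^\gamma\phi$. For every finite $Z\subseteq\At$, there is a $\Gamma$ containing no atom of $Z$ such that $\Gamma\Vdash^\gamma\bot$ but $\Gamma\nvdash^\gamma\bot$.
\end{theorem}

\begin{proof}
Admissible models are Kripke models for $\gamma$, so $\Gamma\vdash^\gamma\phi$ implies $\Gamma\Vdash^\gamma\phi$. If $\Gamma\nvdash^\gamma\phi$, take a countable Kripke countermodel. Replace each point by the set of atoms of $\Gamma\cup\{\phi\}$ true there, together with a fresh atom private to that point. The intersection of two distinct worlds of this concrete model has no private atom, so it is not in the model. Thus all Horn classes in the model are singletons, and the model is sourced if it is reflexive. Proposition~\ref{prop:models} gives $\Gamma\nVdash^\gamma\phi$.

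Given $Z$, put $m=2^{|Z|}+1$ and choose $q_1,\dots,q_m\notin Z$. Let $\Gamma$ consist of $\square\neg p$ for $p\notin Z\cup\{q_1,\dots,q_m\}$, together with
\[
\lozenge\Big(\bigwedge_i\neg q_i\wedge\lozenge q_j\wedge\bigwedge_{i\neq j}\neg\lozenge q_i\Big)\qquad(1\le j\le m).
\]
This set is true at the root of a reflexive transitive tree with $m$ branches, where only $q_j$ is true at the end of the $j$th branch and all atoms are false elsewhere. In a concrete model, its $m$ witnesses would be distinct subsets of $Z$, which is impossible. \qed
\end{proof}

For $K$ and $K4$, the gap can be closed by rules that quantify over atoms, as the clause for $\bot$ does. A \emph{diagram} $\tau$ is a finite rooted tree with a finite set of formulas at each node. Its formula $\delta(\tau)$ is the conjunction of the formulas at the root and of $\lozenge\delta(\tau')$ for the immediate subtrees $\tau'$. We write $\tau[x{:}\alpha]$ for the result of adding $\alpha$ at the node $x$.

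\begin{definition}
$\Gamma\vdash^\gamma_\omega\phi$ means that $\phi$ belongs to the least set that contains $\Gamma$ and the theorems of $\gamma$ and is closed under modus ponens and the following rules:
\begin{itemize}
\item[] \emph{(At)} from $\neg\delta(\tau[x{:}\neg p])$ for all atoms $p$, infer $\neg\delta(\tau)$;
\item[] \emph{(Id)} from $\neg\delta(\tau[x{:}p][y{:}\neg p])$ and $\neg\delta(\tau[x{:}\neg p][y{:}p])$ for all atoms $p$, infer $\neg\delta(\tau[x{:}\alpha][y{:}\neg\alpha])$.
\end{itemize}
\end{definition}

Rule (Id) is an identity of indiscernibles. The proof below follows the usual omitting-types method for infinitary modal rules \cite{Goldblatt}, applied to two nodes at a time.

\begin{theorem}
\label{thm:calculus}
For $\gamma=K$ or $K4$ and every set $\Gamma$, we have $\Gamma\Vdash^\gamma\phi$ iff $\Gamma\vdash^\gamma_\omega\phi$.
\end{theorem}

\begin{proof}
In any Kripke model, $\delta(\tau)$ is true at $w$ iff some edge-preserving map sends the root to $w$ and each node to a world satisfying its formulas. In a concrete model, every world omits an atom, and distinct worlds differ on an atom. So both rules preserve truth at a world, and the calculus is sound.

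Suppose $\Gamma\nvdash^\gamma_\omega\phi$. Call $\tau$ \emph{open} if $\neg\delta(\tau)$ is not derivable from $\Gamma$. The one-node diagram carrying $\neg\phi$ is open. An open diagram can be extended to an open diagram in each of the following ways:
\begin{enumerate}
\item add a given member of $\Gamma$ at the root;
\item given $x$ and $\alpha$, add one of $\alpha$ and $\neg\alpha$ at $x$;
\item if $\neg\square\alpha$ is at $x$, give $x$ a new child carrying $\neg\alpha$;
\item given $x$, add $\neg p$ at $x$ for some atom $p$;
\item if $\alpha$ is at $x$ and $\neg\alpha$ is at $y$, add some atom at one of these nodes and its negation at the other.
\end{enumerate}
The first three use only Kripke-valid implications between the formulas of the diagrams. The last two use (At) and (Id).

Form an increasing sequence of open diagrams in which each of these countably many tasks is eventually carried out. The formulas at a node $x$ then form a maximal $\gamma$-consistent set $\Delta_x$. If $y$ is a child of $x$ and $\square\alpha\in\Delta_x$, then $\alpha\in\Delta_y$, since otherwise some diagram in the sequence would not be open.

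By 4, $w_x=\Delta_x\cap\At$ is a world. By 5, $w_x=w_y$ implies $\Delta_x=\Delta_y$. So we may let $w_x$ see $w_y$ iff $\{\alpha:\square\alpha\in\Delta_x\}\subseteq\Delta_y$. This relation is transitive for $K4$. By induction on $\alpha$, using 3, $\alpha$ is true at $w_x$ iff $\alpha\in\Delta_x$. So $\Gamma\cup\{\neg\phi\}$ is true at the root, and Proposition~\ref{prop:models} applies. \qed
\end{proof}

Infinitary rules cannot be avoided.

\begin{proposition}
The consequence problems for $K$, $K4$, and $K45$ are $\Pi^1_1$-hard.
\end{proposition}

\begin{proof}
It is $\Sigma^1_1$-complete to decide whether a computable tree $T\subseteq\omega^{<\omega}$ has an infinite path. Name the atoms $r_t$ and $c_t$ for $t\in\omega^{<\omega}$, and write $ti$ for $t$ followed by $i$. Let $\Gamma_T$ consist of $r_\varepsilon$, of $\neg r_t$ for $t\notin T$, and, for all $t$ and $i$, of
\begin{gather*}
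r_t\to\lozenge(c_t\wedge\square\bot),\qquad r_t\to\lozenge(c_t\wedge\lozenge\top),\qquad
\neg r_{ti}\to\square(c_t\to\neg r_{ti}),\\
\square(c_t\to\neg p)\quad\mbox{for }p\notin\{c_t,r_{t0},r_{t1},\dots\}.
\end{gather*}
Suppose $\Gamma_T$ is true at $u$ in a concrete model. If $u$ contained $r_t$ but no $r_{ti}$, both witnesses would be the world $\{c_t\}$, which cannot satisfy both $\square\bot$ and $\lozenge\top$. So $T$ has an infinite path.

Conversely, let $t_0,t_1,\dots$ be the nodes of a path, starting at $\varepsilon$. Put $u=\{r_{t_n}:n\in\omega\}$, $v_n=\{c_{t_n}\}$, and $u_n=\{c_{t_n},r_{t_{n+1}}\}$. Let $L$ consist of $u$ and the $u_n$, and let $V$ consist of the $v_n$ and the $u_n$. The model $(L\cup V,L\times V)$ is linked and transitive, and $\Gamma_T$ is true at $u$. \qed
\end{proof}

\section{Reflexive Modal Relations}
\label{sec:refl}

We now prove the $\Pi^1_3$ lower bound, using the same premisses for $KT$ and $S4$. There are three steps:
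\begin{enumerate}
\item express a $\Sigma^1_3$ statement as the existence of a tree with a Ramsey property;
\item turn such a tree into a countable family of worlds, which contains a certain kind of infinite Horn class exactly when the property fails;
\item write premisses that force these worlds to exist and deny such a class a source.
\end{enumerate}

A \emph{hereditary tree} is a set $T\subseteq2^{<\omega}$ that contains every string with at most one $1$, and is closed under initial segments and under changing $1$s to $0$s. Let $[T]$ be the set of $I\subseteq\omega$ with $I\rs k\in T$ for all $k$. We call $T$ \emph{tall} if every infinite subset of $\omega$ has an infinite subset in $[T]$.

Greb\'{\i}k and Hru\v{s}\'ak \cite{GH}, building on Becker, Kahane, and Louveau \cite{BKL}, show that tallness is a $\boldsymbol{\Pi}^1_2$-complete property of $F_\sigma$ ideals. They also use families of chains and antichains in $2^{<\omega}$. The next lemma is an effective version of their completeness result, for which we give a direct proof.

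\begin{lemma}
\label{lem:tall}
For every $\Sigma^1_3$ set $P\subseteq\omega$, there are hereditary trees $T_{e,a}$, for $e\in\omega$ and $a\in2^\omega$, such that $e\in P$ iff $T_{e,a}$ is tall for some $a$. Whether $\sigma\in T_{e,a}$ is computable from $e$, $\sigma$, and $a\rs|\sigma|$.
\end{lemma}

\begin{proof}
By Kleene's normal form, there is a computable $Q$ such that
\[
e\in P\quad\mbox{iff}\quad\exists a\in2^\omega\,\forall x\in2^\omega\,\exists y\in\omega^\omega\,\forall k\;Q(e,a\rs k,x\rs k,y\rs k).
\]
We may assume that $Q$ is preserved when its three sequences are truncated to a common length. Enumerate $2^{<\omega}$ computably and without repetition as $s_0,s_1,\dots$.

Call a finite $F\subseteq\omega$ \emph{good} if $\{s_n:n\in F\}$ is either an antichain, or a chain $t_0\sqsubset\dots\sqsubset t_k$ for which some $\eta\in\omega^k$ satisfies
\[
\eta(j)\le|t_j|\mbox{ for all }j<k,\qquad\mbox{and}\qquad Q(e,a\rs k,t_k\rs k,\eta).
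\]
Subsets of good sets are good: in a subchain the $j$th string can only get longer, so a truncation of $\eta$ is a witness. Let $T_{e,a}$ consist of the $\sigma$ such that $\sigma^{-1}(1)$ is good. This is a hereditary tree with the required computability.

Suppose that, for this $a$, every $x$ has a suitable $y$. By Ramsey's theorem, any infinite set of strings includes an infinite antichain or an infinite chain. The indices of an antichain form a member of $[T_{e,a}]$. For a chain with union $x$, choose $y$ for $x$ and pass to a subchain $t_0\sqsubset t_1\sqsubset\cdots$ with $|t_j|\ge y(j)$. The restrictions of $y$ show that its indices form a member of $[T_{e,a}]$. So the tree is tall.

Conversely, let the tree be tall and fix $x$. Some infinite chain $t_0\sqsubset t_1\sqsubset\cdots$ of initial segments of $x$ has its set of indices in $[T_{e,a}]$. The sequences $\eta$ with $\eta(j)\le|t_j|$ for all $j<|\eta|$ and $Q(e,a\rs|\eta|,x\rs|\eta|,\eta)$ then form an infinite, finitely branching tree. K\"onig's lemma gives $y$. \qed
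\end{proof}

For the second step, take an atom $b_\sigma$ for each $\sigma\in2^{<\omega}$. Say that $\sigma$ \emph{covers} $I\subseteq\omega$ if $\sigma(n)=1$ for all $n\in I$ with $n<|\sigma|$. Given a hereditary tree $T$, put
\[
w_I=\{b_\sigma:\sigma\in T\mbox{ and $\sigma$ covers }I\}.
\]
Every $w_I$ contains $b_\varepsilon$. We write $w_n$ for $w_{\{n\}}$.

\begin{lemma}
\label{lem:w}
\begin{enumerate}
\item The map $I\mapsto w_I$ is continuous and turns non-empty unions into intersections.
\item If $I\in[T]$ and $w_I=w_J$, then $I=J$.
\item If $I\notin[T]$, then $w_I=w_F$ for some finite $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 is immediate. For 2, each string $I\rs k$ lies in $T$ and covers $I$, so it covers $J$. Thus $J\subseteq I$. Then $J\in[T]$, and $I\subseteq J$ by symmetry.

For 3, choose $k$ with $I\rs k\notin T$ and put $F=I\cap\{0,\dots,k-1\}$. Clearly $w_I\subseteq w_F$. If $\sigma\in T$ covers $F$, then $|\sigma|<k$, since otherwise heredity would put $I\rs k$ in $T$. So $\sigma$ covers $I$. \qed
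\end{proof}

\begin{proposition}
\label{prop:refl}
The consequence problems for $KT$ and $S4$ are $\Pi^1_3$-hard.
\end{proposition}

\begin{proof}
Let $P$ and $T_{e,a}$ be as in Lemma~\ref{lem:tall}. Name the atoms $b_\sigma$, $r_n$ for $n\in\omega$, and $q_F,q'_F$ for finite $F\subseteq\omega$. Compute a propositional formula $\theta_\sigma$ in the $r_n$ that expresses $\sigma\in T_{e,a}$ when $r_n$ has the truth value $a(n)$. Put
\[
\nu_F=b_\varepsilon\wedge\lozenge q_F\wedge\neg\lozenge q'_F.
\]
Let $\Gamma_e$ consist of the following formulas, for all finite $F$:
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item $\lozenge\nu_F$;
\item $\square(\nu_F\to\neg p)$, for every atom $p$ other than the $b_\sigma$ with $\sigma$ covering $F$;
\item $\theta_\sigma\to\square(\nu_F\to b_\sigma)$ and $\neg\theta_\sigma\to\square(\nu_F\to\neg b_\sigma)$, for $\sigma$ covering $F$;
\item $\square(\nu_F\to\square\neg\nu_{\{n\}})$, for $n$ greater than every member of $F$.
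\end{enumerate}
It suffices to show that $KT$-satisfiability of $\Gamma_e$ implies $e\in P$, and that $e\in P$ implies $S4$-satisfiability.

Suppose $\Gamma_e$ is true at $u_0$ in a sourced model $(U,S)$. Put $a=\{n:r_n\in u_0\}$ and $T=T_{e,a}$. By (G1)--(G3), each $w_F$ belongs to $U$, is seen by $u_0$, and satisfies $\nu_F$. Assume that $T$ is not tall, and let $I$ be an infinite set with no infinite subset in $[T]$. By Lemmas~\ref{lem:w}(1) and \ref{lem:horn}(3),
\[
X=\{w_J:J\subseteq I\}
\]
is a Horn class. By Lemma~\ref{lem:w}(3), each member of $X$ is $w_F$ for some finite $F$. So $X\subseteq U$, and $X$ has a source $w_F$. This source sees $w_n$ for all $n\in I$, contrary to (G4). Hence $T$ is tall and $e\in P$.

Now suppose that $T=T_{e,a}$ is tall. Let $U_0=\{w_F:F\mbox{ finite}\}$, and call the worlds $w_n$ \emph{principal}. By Lemma~\ref{lem:w}(2), $w_F=w_n$ only if $F=\{n\}$. Define a partial order on $U_0$ as follows:
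\begin{itemize}
\item $w_m$ sees $w_n$ for $n\le m$, and sees every non-principal world;
\item a non-principal world sees exactly its non-principal supersets.
\end{itemize}
Add the worlds $\{q_F\}$ and $\{q'_F\}$, which we call \emph{markers}, each seeing only itself. Let $u\in U_0$ see $\{q_F\}$ iff $u$ sees $w_F$, and let it see $\{q'_F\}$ iff $u$ sees $w_F$ and $u\neq w_F$. Finally, add $u_0=\{r_n:n\in a\}$, which sees every world of the model. The resulting model $(U,S)$ is reflexive and transitive; for the markers $\{q'_F\}$, transitivity uses antisymmetry on $U_0$.

The formula $\nu_F$ is true exactly at $w_F$, so (G1)--(G3) hold at $u_0$. So does (G4), because $w_F$ sees $w_n$ only when $F=\{m\}$ with $m\ge n$.

It remains to find a source for each Horn class $X\subseteq U$. We may assume that $X$ has at least two members and that $u_0\notin X$. A marker is disjoint from every other world of $U$, and $\emptyset\notin U\setminus\{u_0\}$. So $X$ contains no marker, and $X\subseteq U_0$.

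Put $I=\{n:w_n\in X\}$. If $I$ were infinite, it would have an infinite subset $J\in[T]$. Then $w_J=\bigcap_{n\in J}w_n$ would belong to $X\subseteq U_0$, contrary to Lemma~\ref{lem:w}(2). So $I$ is finite. If $I\neq\emptyset$, then $w_{\max I}$ is a source of $X$. If $I=\emptyset$, then $\bigcap X$ is a source. \qed
\end{proof}

\section{Euclidean Modal Relations}
\label{sec:eucl}

For $K5$, countable models no longer suffice. By Lemma~\ref{lem:eucl}, if $\C$ is in the range of $\R$, then any world that is seen at all is seen from $\Mod(\C)$. We use this to force a world for every real into one Horn class. Each of these worlds then checks one instance of a third-order statement.

We need a normal form, obtained by the standard device of naming subformulas. Write $[y\in A]$ for the truth value of $y\in A$.

\begin{lemma}
\label{lem:nf}
For every $\Sigma^2_1$ set $P\subseteq\omega$, there are $k\geq1$ and a $\Pi^0_1$ relation $\Theta$ such that $e\in P$ iff there are sets of reals $A_1,\dots,A_k$ with
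\begin{equation}
\label{eq:nf}
\forall x\,\exists y_1\dots y_k\;\Theta(e,x,y_1,\dots,y_k,[y_1\in A_1],\dots,[y_k\in A_k]).
\end{equation}
\end{lemma}

\begin{proof}
Coding numbers by singletons, we can write $e\in P$ as $\exists A\,\psi$, where $\psi$ is a first-order sentence over the reals in negation normal form. Its atomic formulas are $A(x)$ and $\Pi^0_1$ relations with the parameter $e$.

Call a condition on finitely many predicates \emph{local} if it has the form $\forall\bar x\,\exists\bar y\,\Theta'$, where $\Theta'$ is a $\Pi^0_1$ relation of $e$, $\bar x$, $\bar y$, and the truth values of finitely many applications of the predicates to these variables. Local conditions are closed under conjunction.

Introduce a predicate $A_\chi$ for each subformula $\chi(\bar x)$ of $\psi$, and one further predicate $N$. Require $A_\psi$ and $\neg N(\emptyset)$. For each $\chi$, require the universal closure of the appropriate formula below:
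\begin{itemize}
\item $A_\chi\to(A_{\chi_1}\circ A_{\chi_2})$, if $\chi$ is $\chi_1\circ\chi_2$ with $\circ\in\{\wedge,\vee\}$;
\item $\mathsf Qz\,(A_\chi(\bar x)\to A_{\chi_1}(\bar x,z))$, if $\chi$ is $\mathsf Qz\,\chi_1$ with $\mathsf Q\in\{\forall,\exists\}$;
\item $A_\chi\to\chi$, if $\chi$ is $A(x)$, $\neg A(x)$, or a $\Pi^0_1$ relation;
\item $\exists y\,\big(y=\{n:Q(e,\bar x\rs n)\}\wedge(A_\chi(\bar x)\to N(y))\big)$, if $\chi$ is a negated $\Pi^0_1$ relation, written as $\exists n\,Q(e,\bar x\rs n)$ with $Q$ computable.
\end{itemize}
These conditions are local. By induction they imply $A_\chi\to\chi$ for every $\chi$, and so they imply $\psi$. If $\psi$ holds, we satisfy them by interpreting $A_\chi$ as $\chi$ and $N$ as the set of non-empty reals.

Using computable pairing and tags, merge the universal variables into one, and the predicates into one unary predicate $A'$. Name each argument of $A'$ by an existential variable; the defining equations are $\Pi^0_1$. This gives a $\Pi^0_1$ relation $\Theta_0$ such that
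\[
e\in P\quad\mbox{iff}\quad\exists A'\,\forall x\,\exists\bar y\;\Theta_0(e,x,\bar y,[y_1\in A'],\dots,[y_k\in A']).
\]
Let $x^-$ be $x$ with its first bit removed. Define $\Theta(e,x,\bar y,\bar z)$ to be $\Theta_0(e,x^-,\bar y,\bar z)$ if $x(0)=0$, and to be $y_1=\dots=y_k=x^-\wedge z_1=\dots=z_k$ if $x(0)=1$. The second case makes (\ref{eq:nf}) imply $A_1=\dots=A_k$, and the lemma follows. \qed
\end{proof}

Fix $P$, $k$, and $\Theta$ as in the lemma. Name the atoms $p_n$ for $n\in\omega$, $q_j$ for $j\in\omega\cup\{*\}$, $c_1,\dots,c_k$, and $s$. For reals $x$ and $y$, put
\[
h_x=\{p_n:n\in x\},\qquad t_{i,y}=\{c_i\}\cup h_y.
\]
Since $\Theta$ is $\Pi^0_1$, the condition $\Theta(e,x,\bar y,\bar z)$ is expressed by a set of propositional formulas in the bits $x(n)$, $y_i(n)$, and $z_i$ that is c.e.\ uniformly in $e$. Let $\Delta_e$ consist of:
\begin{enumerate}[label=(E\arabic*),leftmargin=*]
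\item $\lozenge q_j\to p_n$ for $n\neq j$, and $\lozenge q_n\to\neg p_n$;
\item $\lozenge c_i$, \ $\lozenge(c_i\wedge p_n)\to\square(c_i\to p_n)$, and $\square(c_i\to\neg p)$ for $p\notin\{c_i,p_0,p_1,\dots\}$;
\item the propositional formulas expressing $\Theta$, with $p_n$ substituted for $x(n)$, $\lozenge(c_i\wedge p_n)$ for $y_i(n)$, and $\lozenge(c_i\wedge\lozenge s)$ for $z_i$.
\end{enumerate}

\begin{lemma}
\label{lem:decode}
Let $X$ be a Horn class in a concrete model $(W,S)$. Suppose that $\Delta_e$ is true throughout $X$, and that each $\lozenge q_j$ is true somewhere in $X$. Then $e\in P$.
\end{lemma}

\begin{proof}
Let $u_j\in X$ satisfy $\lozenge q_j$. By (E1), $p_n\in u_j$ iff $n\neq j$. Put $A_i=\{y:\lozenge s\mbox{ is true at }t_{i,y}\}$. Given a real $x$, the world $u_*\cap\bigcap_{n\notin x}u_n$ belongs to $X$, and it contains $p_n$ iff $n\in x$. By (E2), it sees exactly one world containing $c_i$, and that world is $t_{i,y_i}$ for some $y_i$. By (E3), these $y_i$ witness (\ref{eq:nf}) for $x$. \qed
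\end{proof}

\begin{proposition}
\label{prop:K5}
The consequence problem for $K5$ is $\Pi^2_1$-hard.
\end{proposition}

\begin{proof}
Let $\Gamma_e$ consist of all the $\lozenge\lozenge q_j$ and all $\square\alpha$ for $\alpha\in\Delta_e$. We show that $\Gamma_e$ is $K5$-satisfiable iff $e\in P$.

Suppose $\Gamma_e$ is true at $u_0$ in $(W,S_\R)$, with $\R$ euclidean. Choose $\C$ with $\R\M_{u_0}\C$. Then $\Delta_e$ is true throughout $\Mod(\C)$. For each $j$, some base $\D$ in the range of $\R$ has a world containing $q_j$ in $\Mod(\D)$. By Lemma~\ref{lem:eucl}, $\lozenge q_j$ is true somewhere in $\Mod(\C)$. Lemma~\ref{lem:decode} gives $e\in P$.

Conversely, take $A_1,\dots,A_k$ satisfying (\ref{eq:nf}) and choose witnesses $y_i(x)$. Let $H=\{h_x:x\subseteq\omega\}$. For any world $v$, the set $H\cup\{v\}$ is compact and closed under intersections. So it is $\Mod(\C[v])$ for some base $\C[v]$. Put $u_0=\{q_0,q_1\}$ and define $\rho$ as follows:
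\begin{itemize}
\item $\rho(u_0)=\{\C[\emptyset]\}$;
\item $\rho(t_{i,y})=\{\C[\{s\}]\}$ if $y\in A_i$;
\item $\rho(h_x)$ consists of $\C[\emptyset]$, $\C[\{s\}]$, and $\C[t_{i,y_i(x)}]$ for $1\le i\le k$, together with $\C[\{q_j\}]$ if $x=\omega\setminus\{j\}$ (where $\omega\setminus\{*\}=\omega$);
\item $\rho(w)=\emptyset$ in all other cases.
\end{itemize}
Every consistent base $\D$ in the range of $\R_\rho$ belongs to some $\rho(h_x)$, and every consistent base $\C$ in the range has $H\subseteq\Mod(\C)$. So $\R_\rho\C\D$ for any two such bases, and $\R_\rho$ is euclidean.

The world $u_0$ sees exactly $H$. The world $h_x$ satisfies $\lozenge q_j$ iff $x=\omega\setminus\{j\}$. Its only successor containing $c_i$ is $t_{i,y_i(x)}$, which satisfies $\lozenge s$ iff $y_i(x)\in A_i$. So $\Gamma_e$ is true at $u_0$. \qed
\end{proof}

Adding reflexivity removes this complexity. As noted in \cite{EPS5}, the relation then collapses, so that $\square$ behaves as Carnap's necessity \cite{Carnap}.

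\begin{proposition}
The consequence problem for $S5$ is $\Pi^0_2$-complete.
\end{proposition}

\begin{proof}
If $\R$ is reflexive and euclidean, Lemma~\ref{lem:eucl} shows that it relates all consistent bases. Such a relation exists, and it has $S_\R=W\times W$. Every satisfiable propositional formula is true at some world. So, working outwards, we can replace each $\square\psi$ by $\top$ if $\psi$ is a tautology and by $\bot$ otherwise. This gives a computable, truth-preserving translation $\phi\mapsto\phi^\sharp$ into propositional logic. Then $\Gamma\Vdash^{S5}\phi$ iff, for every atom $p$, the set $\Gamma^\sharp\cup\{\neg p\}$ classically entails $\phi^\sharp$. This is $\Pi^0_2$. A c.e.\ set of atoms entails $\bot$ iff it is all of $\At$, which is a $\Pi^0_2$-complete condition. \qed
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Independence}
\label{sec:indep}

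Theorem~\ref{thm:calculus} has no counterpart for $KT$, $S4$, or $K5$, even with very liberal rules. By a \emph{calculus} we mean a set of rule instances, each consisting of a set of formulas and a conclusion. Derivations are countable well-founded trees.

\begin{corollary}
For $\gamma=KT$, $S4$, or $K5$, no calculus with a $\Sigma^1_3$ set of rule instances derives exactly the $\Vdash^\gamma$-consequences of every c.e.\ set.
\end{corollary}

\begin{proof}
Derivability from a c.e.\ set in such a calculus is $\Sigma^1_3$, and no $\Pi^1_3$-hard set is $\Sigma^1_3$. \qed
\end{proof}

\begin{corollary}
\label{cor:indep}
There are computable sets of formulas $\Gamma_L$ and $\Gamma_{CH}$ for which ZFC proves:
\begin{enumerate}
\item for $\gamma=KT$ or $S4$, $\Gamma_L\Vdash^\gamma\bot$ iff every real is constructible;
\item $\Gamma_{CH}\Vdash^{K5}\bot$ iff the continuum hypothesis fails.
\end{enumerate}
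If ZFC is consistent, then each of these inferences is independent of ZFC.
\end{corollary}

\begin{proof}
The set of constructible reals is $\Sigma^1_2$ \cite{Jech}, so the existence of a non-constructible real is a $\Sigma^1_3$ statement. The continuum hypothesis is $\Sigma^2_1$: it says that the reals have a well-ordering whose proper initial segments are countable. Apply the constructions of Propositions~\ref{prop:refl} and \ref{prop:K5} to these two statements. Their correctness was proved in ZFC. To make the resulting c.e.\ sets computable, use Craig's device of replacing the formula enumerated at stage $n$ by a conjunction of $n+1$ copies of it. Both statements are independent of ZFC, if it is consistent \cite{Jech}. \qed
\end{proof}

\section{Conclusion}

We have classified consequence from c.e.\ sets for all seven classes of modal relations given by Definition~\ref{def:modal}. For $K$, $KT$, $K4$, and $S4$, the semantics agrees with Kripke semantics as long as the premisses leave infinitely many atoms unused. Without that reserve, $K$ and $K4$ are still captured by two rules that quantify over atoms, while consequence for $KT$ and $S4$ depends on the ambient set theory. An inferentialist who wants consequence to be fixed by rules thus has a reason to include the reserve of atoms in the definition.

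We have not treated the revised relations of \cite{EPS5,EPPAL}, whose interaction with extensions of bases is different. It would also be of interest to know which other first-order frame conditions preserve the $\Pi^1_1$ bound.

\appendix
\section{Appendix: The One-step Condition}

Call a relation \emph{weak} if it satisfies (a), (b), (c$_0$), and (d). One might hope that the high complexity above is caused by our choice of (c). In fact the printed condition makes it higher.

\begin{theorem}
\label{thm:weak}
If consequence is defined using weak relations, then the consequence problem is $\Pi^2_1$-complete for each of $K$, $KT$, $K4$, and $S4$.
\end{theorem}

\begin{proof}
The upper bound is proved as in Corollary~\ref{cor:upper}.

\smallskip\noindent\emph{Support for weak relations.}
Support is still preserved by extensions, and inconsistent bases support everything. At $\M_w$, the connectives $\to$ and $\bot$ behave classically, and $\square\beta$ is supported iff every successor of $\M_w$ supports $\beta$. These are Lemmas 5--7 of \cite{EP}, whose proofs do not use (c). It follows that $\C$ supports $\neg\beta$ iff no $\M_v$ with $v\in\Mod(\C)$ supports $\beta$.

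Let $\alpha^\circ$ be the result of inserting $\neg\neg$ after every $\square$ in $\alpha$. By induction, $\M_w$ supports $\alpha^\circ$ iff $\alpha$ is true at $w$ in $(W,S_\R)$.

\smallskip\noindent\emph{The premisses.}
Fix a $\Sigma^2_1$ set $P$. Use the atoms of Section~\ref{sec:eucl} together with $g$, $r$, and an infinite set $D=\{d_0,d_1,\dots\}$. Let $\Delta'_e$ be $\Delta_e$ with $\square(c_i\to d_m)$ in place of $\square(c_i\to\neg d_m)$. Lemma~\ref{lem:decode} holds for $\Delta'_e$, with $t_{i,y}\cup D$ in place of $t_{i,y}$. Put $\chi=g\to\square\neg r$ and $\beta_j=(g\wedge\lozenge q_j)^\circ$. Let $\Gamma'_e$ consist of
\[
\neg\square\chi,\qquad\square(\neg\beta_j\to\chi)\mbox{ for all }j,\qquad(\square(g\to\alpha))^\circ\mbox{ for }\alpha\in\Delta'_e.
\]
Suppose a consistent base supports $\Gamma'_e$, given a weak relation. Then so does some $\M_u$, and $\M_u$ has a successor $\C$ that does not support $\chi$. So $\C$ supports no $\neg\beta_j$, and each $g\wedge\lozenge q_j$ is true somewhere in $\Mod(\C)$. Lemma~\ref{lem:decode}, applied to $\Mod(\C\cup\{\Rightarrow g\})$, gives $e\in P$.

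It remains to satisfy $\Gamma'_e$ with a reflexive and transitive weak relation when $e\in P$. Choose $A_i$ and $y_i(x)$ as before.

\smallskip\noindent\emph{The worlds.}
Put $h'_x=h_x\cup\{g\}\cup D$ and $t'_{i,y}=t_{i,y}\cup D$, and let $m_p=\{p\}\cup D$ when $p$ is $r$, $s$, or some $q_j$. Let $U$ consist of these worlds and $u_0=D$, and let $H'$ be the set of the $h'_x$. Let $<$ be the strict partial order on $U\setminus\{u_0\}$ generated by
\[
h'_x<t'_{i,y_i(x)},\qquad h'_{\omega\setminus\{j\}}<m_{q_j},\qquad t'_{i,y}<m_s\ \mbox{ for }y\in A_i.
\]
Note that $m_r$ is comparable with no other world. Let $S$ be the reflexive closure of $<$, extended so that $u_0$ sees all of $U$. In $(U,S)$, the set $\Delta'_e$ is true throughout $H'$, and each $\lozenge q_j$ is true somewhere in $H'$.

\smallskip\noindent\emph{The bases.}
Write $\B\subseteq^*\C$ if $\B\setminus\C$ is finite. Let $\C_0$ be $\bigcap_{w\in H'}\M_w$ with the rules $p_n\Rightarrow p_n$ removed, so that $\Mod(\C_0)=H'$. If $\B$ is $\C_0$, or is $\M_w$ with $w\in U$, then
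\begin{equation}
\label{eq:robust}
\B\subseteq^*\C\quad\mbox{implies}\quad\Mod(\C)\subseteq\Mod(\B).
\end{equation}
Indeed, if $L\Rightarrow p$ is in $\B$, then so are $\Rightarrow d_m$ and $L\cup\{d_m\}\Rightarrow p$ for every $m$. For some $m$, both of these rules are in $\C$.

A consistent $\B$ has \emph{type} $w\in U$ if $\M_w\subseteq^*\B$; in that case $\Mod(\B)=\{w\}$. Let $\mathcal U$ consist of the consistent $\B$ that have a type or satisfy $\C_0\subseteq^*\B$. Among consistent bases, $\mathcal U$ is closed upwards under $\subseteq^*$. Let $\mathcal F\subseteq\mathcal U$ consist of the $\B$ that differ finitely from $\C_0$ and have $\Mod(\B)=H'$. Two facts follow from (\ref{eq:robust}), for $\B\in\mathcal U$:
\begin{enumerate}[label=(\roman*)]
\item if $\B\subseteq^*\C$ and $\C$ has type $w$, then $\B$ has type $w$, or $w\in H'$ and $\C_0\subseteq^*\B$;
\item if $\B\subseteq\C\in\mathcal F$, then $\B\in\mathcal F$.
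\end{enumerate}

\noindent\emph{The relation.}
Relate all inconsistent bases to each other, and to nothing else. For consistent $\B$ and $\C$, put $\R\B\C$ iff one of the following holds:
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item $\B\notin\mathcal U$;
\item $\B$ has type $u_0$, and $\C\in\mathcal U$;
\item $\B\subseteq^*\C$, and $\B\in\mathcal F$ if $\C\in\mathcal F$;
\item $\B\subseteq^*\M_w$ and $\C$ has type $v$, for some $w<v$;
\item $\B\in\mathcal F$, and $\C$ has type $m_r$.
\end{enumerate}
Conditions (a) and (b) hold. By (R1), (R3), and (ii), $\R$ contains the inclusion relation on consistent bases. In particular, it is reflexive.

For transitivity, let $\R\B\C$ and $\R\C\D$ with $\B$ consistent. Successors of members of $\mathcal U$ lie in $\mathcal U$, so we may assume that $\B\in\mathcal U$ and that $\B$ does not have type $u_0$. Then $\C$ does not have type $u_0$, by (i), and both steps use (R3)--(R5). If the first step uses (R3), the clause used by the second step also relates $\B$ to $\D$. Otherwise $\C$ has a type $v$, so $\C\notin\mathcal F$. A second step by (R3) keeps the type $v$, and the clause of the first step relates $\B$ to $\D$. A second step by (R4) leads to a type $v'>v$. Then $v\neq m_r$, so the first step used (R4), and (R4) relates $\B$ to $\D$.

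Condition (d) follows from transitivity, since $\R$ contains inclusion. For (c$_0$), let $\B$ be consistent and not maximal. Add one rule to obtain a consistent $\B'\supsetneq\B$, choosing a missing rule $p_n\Rightarrow p_n$ if $\B\in\mathcal F$. Then $\R\B'\B$ by (R3), so every successor of $\B$ is a successor of $\B'$.

\smallskip\noindent\emph{Verification.}
The successors of $\M_{u_0}$ are exactly the members of $\mathcal U$. For any other $w\in U$, the successors of $\M_w$ are the bases of type $v$ with $v\ge w$. So $(U,S)$ is a generated submodel of $(W,S_\R)$, and $\M_{u_0}$ supports $(\square(g\to\alpha))^\circ$ for all $\alpha\in\Delta'_e$.

Among the members of $\mathcal U$, the formula $\chi$ fails exactly on $\mathcal F$. It fails there by (R5). Conversely, if it fails at $\B\in\mathcal U$, then some consistent $\B'\supseteq\B$ supports $g$ and has a successor of type $m_r$. By (i), only (R5) can provide this successor. So $\B'\in\mathcal F$, and $\B\in\mathcal F$ by (ii).

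No member of $\mathcal F$ supports $\neg\beta_j$, since its worlds are all of $H'$. Hence every member of $\mathcal U$ supports $\neg\beta_j\to\chi$, while $\C_0\in\mathcal F$ does not support $\chi$. So $\M_{u_0}$ supports $\Gamma'_e$. \qed
\end{proof}

As in Corollary~\ref{cor:indep}, it follows that under this reading a single computable set entails $\bot$, in each of the four logics, iff the continuum hypothesis fails.

\end{document}
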